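# Typical Equilibria Under the Two-Agent Probabilistic Serial Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with at most five houses indicate that most pure Nash equilibria of the probabilistic serial (PS) rule have the same social welfare as truthful reporting. We ask what a typical equilibrium looks like when there are two agents with strict preferences and many houses. We first characterize the equilibrium assignments: they are the ordinally efficient assignments obtained from equal division by disjoint, mutually beneficial swaps. Hence a best equilibrium can be computed by maximum weight matching. We then show that, for nonnegative utilities, equilibrium welfare lies between 1/2 and 3/2 times truthful welfare, and that both bounds are tight. Our main result is that the experimental finding reverses as the number $m$ of houses grows. For independent uniform utilities, with probability tending to one, all but a fraction $e^{-m/100}$ of the equilibrium profiles fall short of truthful welfare by a constant factor.

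## 1 Introduction

Under the *probabilistic serial (PS)* rule, agents rank a set of houses and then eat them simultaneously at equal speed, each agent always eating the best house on his list that is not yet finished [Bogomolnaia and Moulin, 2001]. The outcome is efficient and envy-free with respect to the reported rankings. Since PS can be manipulated, it matters how much of this survives in a *pure Nash equilibrium (PNE)*.

Aziz et al. [2015a] showed that for two agents one particular PNE, the *threat profile*, reproduces the truthful assignment. They also enumerated all PNE of random instances with two to four agents and at most five houses. Most PNE had exactly the truthful welfare, and among the others, gains were slightly more frequent than losses. They read this as evidence that PS is robust to strategic behaviour.

Enumeration cannot go much further, as two agents already have $m!^2$ profiles over $m$ houses. We therefore study the following questions analytically, for two agents: *(i) Which assignments arise in equilibrium? (ii) How far can their welfare be from truthful welfare? (iii) Does a typical equilibrium still match truthful welfare when there are many houses?*

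In related work, Ekici and Kesten [2016] showed that equilibria of PS can lose efficiency and envy-freeness. Christodoulou et al. [2016] bounded the welfare of the worst equilibrium, and Wang et al. [2020] bounded the gain of a lone manipulator. For picking sequences, Aziz et al. [2017] constructed particular equilibria, and Amanatidis et al. [2026] studied the fairness of all equilibria. We know of no earlier characterization of the two-agent equilibrium assignments of PS, and no earlier asymptotic count of its equilibria.

**Contributions.** All results concern two agents with strict preferences. We characterize the equilibrium assignments as the efficient matchings of a graph on the houses. It follows that every PNE is envy-free and ordinally efficient for the true preferences, and that a best PNE is computable in polynomial time. For nonnegative utilities, we show that equilibrium welfare can differ from truthful welfare by up to 50% in either direction, and by no more.

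We then answer question (iii) negatively, for the impartial culture and Random utility model used in the experiments of Aziz et al. [2015a]. As $m$ grows, the equilibria that match or exceed truthful welfare form an exponentially small minority. The reason is that near-optimal welfare requires an intricate pattern of threats, which few pairs of lists contain. A coarser and less efficient division can be enforced in exponentially more ways.

## 2 Preliminaries

Agents 1 and 2 share a set $H$ of $m$ houses. Agent $i$ has a utility function $u_i$ with distinct values, which induces his true ranking $\succ_i$. A *top set* of agent $i$ is an initial segment of $\succ_i$. An *assignment* is a vector $x\in[0,1]^H$, where agent 1 gets $x(h)$ of house $h$ and agent 2 gets the rest. We write $x(S)=\sum_{h\in S}x(h)$. Agents maximize expected utility, and the *social welfare* $SW(x)$ is the sum of their utilities.

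An assignment is *envy-free* if each agent gets at least half of each of his top sets. It is *(ordinally) efficient* if no other assignment gives each agent at least as much of each of his top sets. An agent *DL-prefers* one assignment to another if it gives him more of the best house on which the two differ.

A *trade* at $x$ is a pair of houses $(g,h)$ with $x(g)<1$, $x(h)>0$, $g\succ_1 h$ and $h\succ_2 g$. An assignment is efficient if and only if it has no trade [Bogomolnaia and Moulin, 2001]. Indeed, carrying out a trade improves both agents. Conversely, if $x$ is inefficient, then both agents DL-prefer some $y$ to $x$. Whenever that is so, their favourites among the houses on which $x$ and $y$ differ form a trade.

**The Probabilistic Serial Rule and Schedules.** Agent $i$ reports a list $Q_i$ of all the houses. With two agents, PS runs in *rounds*. In round $t$, agents 1 and 2 choose the first remaining houses $a_t$ and $b_t$ on their lists. If $a_t\ne b_t$, each takes his house, which requires time 1. If $a_t=b_t$, the round is *shared*: they split the house, which requires time 1/2.

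A *schedule* is a sequence $(a_1,b_1),\dots,(a_r,b_r)$ such that the sets $\{a_t,b_t\}$ partition $H$. A profile $(Q_1,Q_2)$ is a PNE if each list is a best response to the other. We denote the truthful assignment by $x^*$.

**Example 1.** Let

$$\succ_1:\ h_1,h_2,h_3,h_4\qquad\qquad \succ_2:\ h_2,h_3,h_4,h_1 .$$

The truthful schedule is $(h_1,h_2),(h_3,h_3),(h_4,h_4)$, so $x^*=(1,0,\frac12,\frac12)$. The reports $Q_1=h_2,h_1,h_3,h_4$ and $Q_2=h_2,h_3,h_1,h_4$ produce $(h_2,h_2),(h_1,h_3),(h_4,h_4)$. They form a PNE, by the proof of Lemma 2 below, with assignment $(1,\frac12,0,\frac12)$.

## 3 Structure of Pure Nash Equilibria

We begin with best responses. Bouveret and Lang [2014] described what one agent can obtain against another in a picking sequence. Aziz et al. [2015b] transferred this to PS and showed that two-agent best responses depend only on ordinal preferences. We need a version that records where the constraints are tight.

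Fix a profile with assignment $x$. A prefix $P$ of $Q_2$ is *tight* if $x(P)=|P|/2$. The tight prefixes cut $Q_2$ into *blocks*. The blocks of $Q_1$ are defined symmetrically.

**Lemma 1.** *Each block of $Q_2$ consists of the houses of some consecutive rounds. The following are equivalent.*

1. *$Q_1$ is a best response to $Q_2$.*
2. *$a_t\succeq_1 b_s$ whenever round $s$ lies in the same block as round $t$ or in a later block.*
3. *There are thresholds $\alpha_1\ge\dots\ge\alpha_r$, constant on each block, with $u_1(a_t)\ge\alpha_t\ge u_1(b_t)$ for all $t$.*

*Proof.* Agent 2 eats only from a prefix $P$ of $Q_2$ until $P$ is finished. Hence agent 1 gets at most half of $P$. Equality holds exactly when he too eats only from $P$ until then, that is, when $P$ is the set of houses of some initial rounds. This proves the first claim. It also shows that every assignment $y$ that agent 1 can obtain satisfies

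$$y\in\{0,\tfrac12,1\}^H,\qquad y(H)=m/2,\qquad y(P)\le |P|/2\ \text{ for all prefixes $P$ of $Q_2$}.\tag{1}$$

Conversely, he can obtain every $y$ satisfying (1). Let $g$ be the first house of $Q_2$, so $y(g)\le\frac12$. If $y(g)=\frac12$, he lists $g$ first. If $y(g)=0$, he lists first the earliest house $h$ of $Q_2$ with $y(h)=1$, which exists because $y(H)=m/2$. Deleting the houses of the first round preserves (1), since all houses before $h$ have $y\le\frac12$. We continue by induction.

$1\Rightarrow2$. Suppose that $b_s\succ_1 a_t$ violates statement 2. Move half a unit of agent 1's share from $a_t$ to $b_s$. This increases his share only on prefixes that contain $b_s$ but not $a_t$. These are not tight, so they have slack at least $\frac12$. The new assignment satisfies (1) and is better for him.

$2\Rightarrow3$. Let $\alpha_t$ be the largest $u_1(b_s)$ over rounds $s$ in the block of round $t$ or in later blocks.

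$3\Rightarrow1$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the thresholds of the blocks. Let $P_j$ be the union of the first $j$ blocks, and let $j(h)$ be the block of $h$. For any $y$ satisfying (1),

$$\sum_h (y-x)(h)\,u_1(h)\le\sum_h (y-x)(h)\,\lambda_{j(h)}=\sum_{j<k}(\lambda_j-\lambda_{j+1})\,(y-x)(P_j)\le0.\qquad\square$$

Applying the lemma to both agents, every PNE has nonincreasing thresholds $\alpha_t$ and $\beta_t$, constant on the blocks of $Q_2$ and $Q_1$ respectively, such that

$$u_1(a_t)\ge\alpha_t\ge u_1(b_t),\qquad u_2(b_t)\ge\beta_t\ge u_2(a_t).\tag{2}$$

Call a schedule *stable* if $a_t\succeq_1 b_s$ and $b_t\succeq_2 a_s$ for all $t\le s$.

**Lemma 2.** *A schedule is produced by some PNE if and only if it is stable.*

*Proof.* Necessity follows from (2). For sufficiency, we use the lists of the threat profile of Aziz et al. [2015a]: $Q_1=a_1,b_1,a_2,b_2,\dots$ and $Q_2=b_1,a_1,b_2,a_2,\dots$, with repetitions deleted. They produce the schedule, every round is a block, and statement 2 of Lemma 1 holds for both agents. $\square$

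The *disagreement graph* $G$ on $H$ joins two houses if the agents rank them in opposite orders. A matching of $G$ defines a *matching assignment*: each agent receives his preferred end of every matched edge, and unmatched houses are split equally. Each edge thus represents a mutually beneficial swap of two half houses, starting from equal division. The next theorem resembles the link between two-processor schedules and matchings found by Fujii et al. [1969].

**Theorem 1.** *For two agents, an assignment is the outcome of a PNE if and only if it is an efficient matching assignment.*

*Proof.* In a stable schedule, the unshared rounds form a matching of $G$ that defines the outcome. A trade would have the form $(b_s,a_t)$. But $b_s\succ_1 a_t$ forces $s<t$, while $a_t\succ_2 b_s$ forces $t<s$. So the outcome is efficient.

Conversely, take an efficient matching assignment. Write each matched edge as a pair $(a,b)$ with $a\succ_1 b$, and each unmatched house $h$ as $(h,h)$. We arrange these pairs into a stable schedule.

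Let $(a,b)$ be the pair whose second entry is best for agent 1. Let $(a',b')$ be the pair whose first entry is best for agent 2. Then $a$ is at least as good for agent 1 as every second entry, and $b'$ is at least as good for agent 2 as every first entry. Since $(b,a')$ is not a trade, we have $b\succeq_2 a'$ or $a'\succeq_1 b$. In the first case $(a,b)$ meets all stability conditions for the first round. In the second case $(a',b')$ does. Schedule that pair first, remove it, and repeat. Lemma 2 completes the proof. $\square$

In Example 1, $G$ is a star with centre $h_1$, and its three edges give the three equilibrium assignments. The assignment $(1,0,1,0)$ is efficient and envy-free, but it does not arise in equilibrium.

**Corollary 1.** *For two agents:*

1. *Every PNE is envy-free and efficient, and no joint deviation is DL-preferred by both agents.*
2. *A PNE of maximum social welfare can be computed in polynomial time.*
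3. *Some PNE splits no house if and only if $G$ has a perfect matching.*

*Proof.* In a matching assignment, a top set that contains the end of an edge that the agent loses also contains the end that he gains. This gives envy-freeness. The rest of statement 1 follows from the absence of trades.

Now suppose that a matching assignment has a trade $(b,a')$, coming from pairs $(a,b)$ and $(a',b')$. Then $a\succeq_1 b\succ_1 a'\succeq_1 b'$, and agent 2 ranks these houses in the opposite order. So these two, three or four houses are pairwise adjacent in $G$. Rematch them by joining $a$ to $b'$ and, if there are four, $b$ to $a'$. This carries out the trade, so both agents gain, and the matching does not shrink.

Repeating this step proves statement 3. It also shows that a matching assignment of maximum welfare is efficient, and hence an equilibrium assignment. Such an assignment is given by a maximum weight matching in which the edge $(a,b)$ has weight $u_1(a)-u_1(b)+u_2(b)-u_2(a)$. This is computable in polynomial time [Edmonds, 1965], and the proofs of Theorem 1 and Lemma 2 then construct the lists. $\square$

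## 4 Welfare of Extreme Equilibria

The largest gain and loss observed by Aziz et al. [2015a] were below 23% and 18%. For two agents we can determine the extremes exactly. The factor 3/2 also appears in the bound of Wang et al. [2020], where only one agent misreports.

**Theorem 2.** *For two agents with nonnegative utilities, every PNE gives each agent between $\frac12$ and $\frac32$ times his truthful utility. The same bounds therefore hold for social welfare. Neither welfare bound can be improved, even if both agents' utilities have the same sum.*

*Proof.* By envy-freeness, each agent gets at least half of his utility for all of $H$. This gives the lower bound.

For the upper bound, $u_1$ is a nonnegative combination of indicators of top sets. So it suffices to show $x(U)\le\frac32x^*(U)$ for each top set $U$ of agent 1 and each envy-free $x$.

Suppose that $U$ is finished at time $\tau$ in the truthful run. Then $x^*(U)=\tau$, and agent 2 eats $|U|-\tau$ of $U$. Let $V$ be his smallest top set containing all that he eats by time $\tau$. Then $|V|\ge\tau$. Since $\tau$ is the end of a round, $V$ is finished by time $\tau$, and $V\setminus U$ is eaten by agent 2 alone. Hence $|V\setminus U|\le2\tau-|U|$.

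In $x$, agent 2 gets at least $\tau/2$ of $V$. He therefore gets at least $\tau/2-(2\tau-|U|)=|U|-\frac32\tau$ of $U$, as required.

For tightness, let $U=\{h_1,h_2\}$. The PNE of Example 1 has $x(U)=\frac32x^*(U)$. For the other bound, take

$$\succ_1:\ h_1,h_2,h_3,h_4,h_5,h_6\qquad\qquad\succ_2:\ h_5,h_6,h_2,h_3,h_4,h_1 .$$

Here $x^*(U)=2$, while the stable schedule $(h_1,h_2),(h_3,h_5),(h_4,h_6)$ has $x(U)=1$.

Let $I$ be either instance, and let $\rho\in\{\frac32,\frac12\}$ be its ratio. Form $I'$ from $I$ by exchanging the agents and replacing each house by $k$ consecutive copies, which both agents rank in the same order. Take the disjoint union of $I$ and $I'$, with both agents ranking $I$ above $I'$.

The truthful run plays that of $I$ and then that of $I'$, in which each original round is repeated on the $k$ copies. The stable schedules combine in the same way into a stable schedule. Spread agent 1's utility uniformly over $U$. Spread agent 2's utility uniformly over $I$ and the copies of $U$. Agent 1's ratio is then $\rho$, and agent 2's tends to $\rho$ as $k\to\infty$. An arbitrarily small perturbation makes the utilities strict. $\square$

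## 5 Welfare of Typical Equilibria

Let the values $v_i(h)$ be independent and uniform on $[0,1]$, and put $u_i(h)=m\,v_i(h)/\sum_g v_i(g)$. This is the impartial culture with Random utilities of Aziz et al. [2015a]. As in their experiments, we count equilibria as profiles of lists. We write *w.h.p.* for "with probability tending to one as $m\to\infty$".

**Theorem 3.** *There is a constant $\delta>0$ such that, for two agents in this model, w.h.p. all but a fraction $e^{-m/100}$ of the PNE have social welfare at most $(1-\delta)\,SW(x^*)$.*

Rescaling utilities does not change the equilibria, so we work with $v_1$ and $v_2$. We regard each house as the point $(v_1(h),v_2(h))$ of the unit square. Define

$$W(x)=\sum_h\big(v_1(h)x(h)+v_2(h)(1-x(h))\big),\qquad L(x)=\sum_h\max\{v_1(h),v_2(h)\}-W(x).$$

The *loss* $L(x)$ is nonnegative. We show that the truthful loss is small, that there are many equilibria, and that far fewer equilibria have small loss.

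### 5.1 The Truthful Profile

**Lemma 3.** $\mathbb E\,L(x^*)=O(\log m)$.

*Proof.* Condition on the houses eaten in the first $t$ truthful rounds and on their values. The remaining houses are then independent and uniform in $[0,v_1(a_t)]\times[0,v_2(b_t)]$. So if $k$ houses remain, the next round is shared with probability $1/k$, and $v_1(a_{t+1})$ has conditional mean $\frac{k}{k+1}v_1(a_t)$. In particular, the expected number of shared rounds is at most $1+\ln m$.

At least $m-2s+2$ houses remain before round $s$, and $(\frac k{k+1})^2\ge\frac{k-1}{k+1}$. Hence, for $t\le m/2$,

$$\mathbb E\,v_1(a_t)\ge\prod_{s=1}^t\frac{m-2s+2}{m-2s+3}\ge\sqrt{\frac{m-2t+1}{m+1}}.$$

These bounds sum to $m/3-O(1)$, and the same holds for agent 2. Sharing a round reduces its contribution to $W$ by at most 1. So $\mathbb E\,W(x^*)\ge 2m/3-O(\log m)$. Finally, $\mathbb E\max\{v_1(h),v_2(h)\}=2/3$. $\square$

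### 5.2 A Large Family of Equilibria

In the equilibria below, agent 1 essentially keeps his top quarter of the houses and gives up his bottom quarter. Agent 2 takes the half that he prefers of the rest.

**Lemma 4.** *W.h.p. there are at least $m!^2\,2^{-23m/4-o(m)}$ PNE.*

*Proof.* Write $m=4\ell+c+c'$ with integers $c,c'\in[m^{2/3},m^{2/3}+4]$. Use agent 1's ranking to cut $H$ into a top part $H^+$, a middle part $H^0$ and a bottom part $H^-$, of sizes $\ell+c$, $2\ell$ and $\ell+c'$. Sort each part from best to worst for agent 2:

$$H^+:\ C,\,p_1,\dots,p_\ell\qquad H^0:\ q_1,\dots,q_\ell,\,q'_\ell,\dots,q'_1\qquad H^-:\ p'_\ell,\dots,p'_1,\,C'.$$

Here $C$ and $C'$ are sets of $c$ and $c'$ houses.

The empirical distribution function of $n$ independent uniform variables is uniformly within $\varepsilon$ of the identity with probability at least $1-2e^{-2n\varepsilon^2}$ [Massart, 1990]. The three parts are independent of $v_2$. So w.h.p. the following hold for all $j$, with error at most $m^{-2/5}$:

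$$1-v_2(q_j)\approx\frac j{2\ell},\qquad v_2(q'_j)\approx\frac j{2\ell},\qquad 1-v_2(p_j)\approx\frac{c+j}{\ell+c},\qquad v_2(p'_j)\approx\frac{c'+j}{\ell+c'}.$$

Also, $v_2=1-o(1)$ on $C$ and $v_2=o(1)$ on $C'$.

Let $n_k=\lfloor\ell/2^k\rfloor$, $I_k=\{n_{k+1}+1,\dots,n_k\}$ and $d_k=|I_k|$ for $k=0,\dots,K$, where $K=\lfloor\log_2\ell\rfloor$. Each $j\in I_k$ satisfies $j\ge n_k/2$. Therefore, for large $m$,

$$\frac{c+j}{\ell+c}\ge\frac{n_k}{2\ell}+\frac{c}{2(\ell+c)}\ge\frac{n_k}{2\ell}+m^{-1/3},$$

and likewise with $c'$. This margin exceeds twice the error, so

$$q_{n_k}\succ_2p_j\ \text{ and }\ p'_j\succ_2q'_{n_k}\quad(j\in I_k),\qquad v_2(p_j)<\tfrac12<v_2(p'_j)\quad(j\in I_0).\tag{3}$$

*The schedules.* We use all schedules of the following form.

1. The agents play the truthful rounds of the instance restricted to $C$.
2. In phases $K,\dots,1,0$, agent 1 eats the $p_j$ and agent 2 eats the $q_j$, with $j\in I_k$ in phase $k$.
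3. In phases $0',1',\dots,K'$, agent 1 eats the $q'_j$ and agent 2 eats the $p'_j$, with $j\in I_k$ in phase $k'$.
4. The agents play the truthful rounds of the instance restricted to $C'$.

Within a phase, each agent may eat his houses in any order. This gives $\prod_k d_k!^4$ schedules.

*The lists.* Divide the rounds into consecutive *groups*, separately for the two lists. Each round of steps 1 and 4 is a group for both lists. For $Q_2$, step 2 is one group and step 3 is another. For $Q_1$, each phase is a group, except that phases $0$ and $0'$ are merged.

Each agent lists the groups in order. Within a group, he lists his own houses in the order in which he eats them. He places each house of the other agent anywhere after his own house from the same round. Such lists produce the schedule. Inserting the rounds from last to first shows that a group of $d$ unshared rounds can be listed in $(2d-1)!!=1\cdot3\cdots(2d-1)$ ways.

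*Equilibrium.* Every group ends a tight prefix, so the blocks refine the groups. By Lemma 1, it suffices to check that an agent weakly prefers what he eats in a group of the other's list to everything the other eats in that group or later.

For agent 1, this holds because he ranks $H^+$ above $H^0$ above $H^-$, and because he eats his best remaining house of $C$ or $C'$ in steps 1 and 4.

For agent 2 there are four cases.

- In step 1, he eats his best remaining house of $C$. It also beats all $p_j$, all $q'_j$ and all of $C'$.
- In phase $k$, his houses are at least as good as $q_{n_k}$. By (3), they beat all $p_j$ with $j>n_{k+1}$. They also beat all $q'_j$ and all of $C'$.
- In phase $k'$, his houses beat all $q'_j$ with $j\le n_k$ by (3), and they beat all of $C'$. For $k=0$, they also beat the $p_j$ with $j\in I_0$ by (3), as the merged group requires.
- In step 4, he eats his best remaining house.

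*Counting.* A profile determines its schedule, so we have constructed

$$\prod_{k\ge0}d_k!^4\cdot(2\ell-1)!!^2\cdot(4d_0-1)!!\cdot\prod_{k\ge1}(2d_k-1)!!^2$$

distinct PNE. We use $d!\ge(d/e)^d$ and $(2d-1)!!\ge(2d/e)^d$. Since $d_k=\ell/2^{k+1}+O(1)$ and $\sum_k(k+1)/2^{k+1}=2$,

$$D:=\sum_kd_k\ln(d_k/e)=\ell\ln(\ell/e)-2\ell\ln2+o(m).$$

The logarithm of the count is therefore at least

$$4D+2\ell\ln(2\ell/e)+\big(2D+(2\ell+2d_0)\ln2\big)=8\ell\ln(\ell/e)-7\ell\ln2+o(m).$$

On the other hand, $\ln m!^2=8\ell\ln(\ell/e)+16\ell\ln2+o(m)$. The difference is $-23\ell\ln2+o(m)$, and $\ell=m/4-o(m)$. $\square$

### 5.3 Equilibria with Small Loss

Small loss forces the two agents' thresholds to stay close together. This restricts the schedule, and it also forces each list to have many blocks. Our bound on block sizes is of the same kind as the staircase bound of Vaishampayan [2017] for the communication needed to compare two uniform numbers.

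**Lemma 5.** *There is a constant $\delta>0$ such that w.h.p. at most $m!^2e^{-4m}$ PNE have loss at most $\delta m$.*

*Proof.* **Constants.** Write $\operatorname{Ent}(w)=-\sum_jw_j\ln w_j$. For an integer $J\ge2$, consider the probability vector

$$w^J=\Big(\frac12+\frac1{J+1},\ \frac1{2\cdot3},\ \dots,\ \frac1{J(J+1)}\Big).$$

As $J\to\infty$, its entropy tends to

$$\sum_{k\ge1}\frac{\ln(k(k+1))}{k(k+1)}=\sum_{k\ge2}\frac{2\ln k}{k^2-1}>2\sum_{k\ge2}\frac{\ln k}{k^2}+\frac{\ln2}6+\frac{\ln3}{36}>2.02,$$

using $\sum_k(\ln k)/k^2=-\zeta'(2)>0.9375$. Fix $J$ with $\operatorname{Ent}(w^J)>2.02$.

For $\eta>0$, give each house the weight

$$\varphi(h)=\big(\max_iv_i(h)+2\eta\big)^{-2}\big(1-\min_iv_i(h)+2\eta\big)^{-2}.$$

As $\eta\to0$, $\mathbb E\ln\varphi(h)$ tends to $-4\int_0^12v\ln v\,dv=2$. Fix $\eta$ such that $1/\eta$ is an integer, $5\eta\le1/(J+1)$, and $\mathbb E\ln\varphi(h)>1.99$. Put $\delta=\eta^3/28$.

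For $\theta\in\{0,\eta,2\eta,\dots,1\}$, define the *regions*

$$A_\theta=\{h:v_1(h)\ge\theta-\eta,\ v_2(h)\le\theta+\eta\},\qquad B_\theta=\{h:v_2(h)\ge\theta-\eta,\ v_1(h)\le\theta+\eta\}.$$

Since $\varphi\le(v_1+2\eta)^{-2}(1-v_2+2\eta)^{-2}$, we have

$$\mathbb E\big[\varphi(h)\mathbf 1_{h\in A_\theta}\big]\le\Big(\frac1{\theta+\eta}-\frac1{1+2\eta}\Big)\Big(\frac1{1-\theta+\eta}-\frac1{1+2\eta}\Big)=\frac1{(1+2\eta)^2}<1,$$

and symmetrically for $B_\theta$. By the law of large numbers, w.h.p.

$$\sum_{h\in R}\varphi(h)\le m\ \text{ for every region }R,\qquad\prod_h\varphi(h)\ge e^{1.99m}.\tag{4}$$

By the Glivenko–Cantelli theorem, w.h.p. the fraction of houses in every axis-parallel rectangle is also within a uniform $o(1)$ of its area. Fix an instance with these properties.

Let $\mu=\lfloor m/\sqrt{\ln m}\rfloor$. An $m$-element set has $e^{o(m)}$ subsets of size at most $\mu$, while $\ln\mu!$ grows faster than $m$.

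**Step 1: small loss forces close thresholds.** For each PNE, fix thresholds in $[0,1]$ that satisfy (2) for $v_1$ and $v_2$. Suppose that $\alpha_t>\beta_t+\eta$ for some $t$.

A house with $v_1<\alpha_t$ cannot be $a_s$ for any $s\le t$. A house with $v_2>\beta_t$ cannot be $a_s$ for any $s\ge t$. So agent 2 receives all of every house in the square

$$(\alpha_t-\eta/3,\ \alpha_t)\times(\beta_t,\ \beta_t+\eta/3).$$

There are $(\eta^2/9-o(1))m$ such houses, and each contributes at least $\eta/3$ to the loss. The loss therefore exceeds $\delta m$. The case $\beta_t>\alpha_t+\eta$ is symmetric.

Call a PNE *balanced* if $|\alpha_t-\beta_t|\le\eta$ for all $t$. It remains to count balanced PNE.

**Step 2: shared rounds are rare.** Draw a profile uniformly from all $m!^2$ profiles. Given the earlier rounds, the two next choices are independent and uniform among the $k$ remaining houses, so they coincide with probability $1/k$. The probability of shared rounds at $\mu$ specified values of $k$ is thus at most $1/\mu!$.

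Hence at most $m!^2\,2^m/\mu!$ profiles have more than $\mu$ shared rounds. This is $o(m!^2e^{-4m})$, so we set these profiles aside.

**Step 3: counting schedules.** In a balanced PNE, let $\theta_t$ be $\min\{\alpha_t,\beta_t\}$ rounded up to a multiple of $\eta$. Both thresholds lie within $\eta$ of $\theta_t$. So (2) gives $a_t\in A_{\theta_t}$ and $b_t\in B_{\theta_t}$.

Encode the schedule by the ordering $a_1,b_1,a_2,b_2,\dots$ with repetitions deleted, together with the positions of the shared houses. Label the position of $a_t$ by $A_{\theta_t}$. If $b_t\ne a_t$, label the position of $b_t$ by $B_{\theta_t}$. There are $e^{o(m)}$ choices of shared positions. There are polynomially many choices of the nonincreasing sequence $\theta_t$.

Fix these choices, and suppose that label $R$ occurs $N_R$ times, ignoring unused labels. Let $F$ be the number of ways to give each house a label whose region contains it, using each label $R$ exactly $N_R$ times. The number of orderings is at most $F\prod_RN_R!$. Expanding a product shows that

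$$F\prod_RN_R^{N_R}\le\prod_h\sum_{R\ni h}N_R .$$

By the inequality of arithmetic and geometric means and (4),

$$\prod_h\Big(\varphi(h)\sum_{R\ni h}N_R\Big)\le\Big(\frac1m\sum_RN_R\sum_{h\in R}\varphi(h)\Big)^m\le m^m .$$

Thus $F\prod_RN_R^{N_R}\le m^me^{-1.99m}$. There are boundedly many labels, so $\prod_RN_R!/N_R^{N_R}=e^{-m+o(m)}$. As $(m/e)^m\le m!$, the number of schedules is at most

$$m!\,e^{-1.99m+o(m)}.\tag{5}$$

**Step 4: block sizes have large entropy.** Take any $k\le J$ blocks of $Q_2$ in a balanced PNE. Their thresholds cut $[0,1]$ into $k+1$ intervals, of lengths $g_0,\dots,g_k$.

By (2), a house in a block with threshold $\alpha$ cannot have both values above $\alpha+\eta$, or both below $\alpha-\eta$. Shorten each interval by $\eta$ at both ends. No house of the $k$ blocks has both values in the interior of the same shortened interval. This excludes $k+1$ squares with total area

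$$\sum_i\max\{g_i-2\eta,0\}^2\ge\sum_ig_i^2-4\eta\ge\frac1{k+1}-4\eta .$$

For large $m$, the $k$ blocks therefore contain at most a fraction $\frac k{k+1}+5\eta$ of the houses. This is at most the sum of the $k$ largest entries of $w^J$.

Let $z_1,\dots,z_n$ be the block sizes of $Q_2$. We have shown that $w^J$ majorizes $z/m$. Entropy is Schur-concave, so

$$\operatorname{Ent}(z/m)\ge\operatorname{Ent}(w^J)>2.02.\tag{6}$$

The same holds for $Q_1$.

**Step 5: counting lists.** Fix a schedule and the sequence of block sizes of $Q_2$. These determine the houses in each block.

Suppose that $k$ houses of the current block remain before round $t$. Then $b_t$ comes first among them in $Q_2$. If the round is unshared, $a_t$ has at most $k-1\le\sqrt{k(k-1)}$ possible positions among them, and the count of remaining houses drops to $k-2$. These positions determine the list. So there are at most $\prod_j\sqrt{z_j!}$ lists $Q_2$.

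We sum this bound over all sequences $z_1,\dots,z_n$ of positive integers with sum $m$ that satisfy (6).

If $n>\mu$, then $\prod_jz_j!\le m!/n!\le m!/\mu!$. Indeed, $m!/\prod_jz_j!$ counts ordered partitions with these sizes, and $n$ fixed elements can be placed one per part in $n!$ ways. There are at most $2^m$ sequences, so their total contribution is at most $2^m\sqrt{m!/\mu!}$.

There are $e^{o(m)}$ sequences with $n\le\mu$. For each of them, $z_j!\le ez_j(z_j/e)^{z_j}$ and (6) give

$$\prod_jz_j!\le(em/n)^n\,(m/e)^m\,e^{-m\operatorname{Ent}(z/m)}\le m!\,e^{-2.02m+o(m)}.$$

Hence each schedule admits at most $\sqrt{m!}\,e^{-1.01m+o(m)}$ lists $Q_2$ that occur in a balanced PNE. The same bound holds for $Q_1$. Multiplying both bounds by (5) gives $m!^2e^{-4.01m+o(m)}$. Together with Step 2, this proves the lemma. $\square$

### 5.4 Proof of Theorem 3

Take $\delta$ from Lemma 5. Since $\frac{23}4\ln2<3.986$, Lemmas 4 and 5 show that w.h.p. the fraction of PNE with loss at most $\delta m$ is at most $e^{-0.014m+o(m)}\le e^{-m/100}$.

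By Lemma 3, Markov's inequality and the law of large numbers, w.h.p. $W(x^*)=(\frac23+o(1))m$, while every other PNE has $W(x)\le(\frac23-\delta+o(1))m$. Both normalizing sums $\sum_gv_i(g)$ are $(\frac12+o(1))m$. So $SW=(2+o(1))W$ uniformly over assignments. For all these other PNE,

$$\frac{SW(x)}{SW(x^*)}\le1-\frac32\delta+o(1)\le1-\delta.\qquad\square$$

## 6 Conclusions

With two agents, strategic reporting under PS preserves envy-freeness and ordinal efficiency in every PNE, and some PNE always attains truthful welfare. However, the prevalence of such equilibria in small experiments does not extend to many houses. Under independent uniform utilities, w.h.p. almost every PNE is worse than truthful reporting by a constant factor.

The constant $\delta$ given by our proof is very small, and we have not determined the true typical loss. The equilibria of Lemma 4 have $W=(\frac{21}{32}+o(1))m$, which is asymptotically $63/64$ of the truthful value, but we do not claim that they are typical. It would be interesting to find the limiting welfare of a uniformly chosen PNE, and to learn whether the reversal also occurs with correlated preferences or with more agents.
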